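\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{What is the reward behind the advantages?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davis and Recht proved that reweighted policy gradient updates with binary rewards are stochastic gradients of an explicit transform of the probability of a correct answer. We give a simpler proof: every such update is REINFORCE with a baseline, applied to one reward shared by the whole group of answers. For rejection sampling this reward is a harmonic number, and for GRPO it is a discretization of the arcsine integral.
\end{abstract}

\section{Introduction}

A common way to train a language model to reason is to sample a group of answers to a question, grade them, and take a gradient step in which the weight of each answer depends on all of the grades. \citet{davis2025} identified the objective that such a step ascends. After using symmetry to isolate one answer, their proof runs as follows:
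\begin{enumerate}
\item Compute the expected update conditioned on the number of other answers that are correct.
\item Average over the binomial law of that number, obtaining a Bernstein polynomial.
\item Match the polynomial with the derivative of a sum of incomplete beta functions.
\item Apply the chain rule to recognize a gradient.
\end{enumerate}
The later derivations we know of also compute the mean update first and then look for an antiderivative. \citet{zheng2026} and \citet{hernandez2026} average over the same count for particular families of weights, and \citet{zhang2026} condition on the total count for GRPO.

This note proves the theorem without computing the mean update. A running sum of the weights defines a reward for the whole group, and each weight differs from this reward by a baseline. The algorithm is therefore REINFORCE, sample by sample, and its objective is the expected reward.

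We recall REINFORCE in Section~\ref{sec:background}, state the theorem in Section~\ref{sec:setting}, and prove it in Section~\ref{sec:proof}. The remaining sections are applications: they read off the logarithm for rejection sampling, the arcsine for GRPO, and weights for a prescribed objective.

\section{Background: REINFORCE for a group of samples}\label{sec:background}

Draw $y_1,\dots,y_M$ independently from a distribution $\pi_\theta$ that is differentiable in $\theta$, for now on a finite set, and write $g_i=\nabla_\theta\log\pi_\theta(y_i)$. Let $f$ be a function of all the samples. A \emph{baseline} $B_i$ is a function of the samples other than $y_i$. The REINFORCE identity of \citet{williams1992} says that
\begin{equation}\label{eq:reinforce}
\nabla_\theta\,\EE[f]=\EE\left[\sum_{i=1}^M(f-B_i)\,g_i\right].
\end{equation}
Without baselines, this is the product rule $\nabla_\theta\prod_i\pi_\theta(y_i)=\big(\prod_i\pi_\theta(y_i)\big)\sum_i g_i$, multiplied by $f$ and summed. The baselines contribute nothing, since $\EE[B_ig_i]=\EE[B_i]\,\nabla_\theta\sum_y\pi_\theta(y)=0$.

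\citet{mnih2016} and \citet{tang2025} use~\eqref{eq:reinforce} to turn a given group reward, such as pass@$k$, into per-sample weights. Theirs is the closest earlier argument to ours. We go in the opposite direction, from given weights to a reward.

\section{The objective of a reweighted update}\label{sec:setting}

Fix a question $x$ with set of correct answers $C(x)$, and let $p_\theta(C\mid x)=\sum_{y\in C(x)}\pi_\theta(y\mid x)$. Sample $M\ge1$ independent answers $y_i\sim\pi_\theta(\cdot\mid x)$ and put
$$
R_i=1_{y_i\in C(x)},\qquad K=\sum_{i=1}^M R_i,\qquad S_i=\sum_{j\ne i}R_j.
$$
Given arbitrary real numbers $a_s,b_s$ for $0\le s<M$, assign to answer $i$ the weight, or \emph{advantage},
\begin{equation}\label{eq:weights}
Z_i=(1-R_i)\,a_{S_i}+R_i\,b_{S_i}.
\end{equation}
The theorem of \citet[Section 4]{davis2025} is that
\begin{equation}\label{eq:main}
\EE\left[\frac1M\sum_{i=1}^M Z_i\,\nabla_\theta\log\pi_\theta(y_i\mid x)\right]=\nabla_\theta\,h_M\big(p_\theta(C\mid x)\big),
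\end{equation}
where
\begin{equation}\label{eq:beta}
h_M(t)=\frac1M\sum_{s=0}^{M-1}(b_s-a_s)\,I_t(s+1,M-s).
\end{equation}
Here $I_t(s+1,M-s)$ is the regularized incomplete beta function: the mass given to $[0,t]$ by the probability density on $[0,1]$ proportional to $u^s(1-u)^{M-1-s}$. When $x$ is drawn from a finite corpus $Q$, the update is thus a stochastic gradient of $\EE_{x\sim Q}[h_M(p_\theta(C\mid x))]$.

Countably many answers are allowed under the convention implicit in the original proof, that the sums of $\pi_\theta(y\mid x)$ over $C(x)$ and over its complement can be differentiated term by term, with absolutely convergent results. This suffices for~\eqref{eq:reinforce} when $f$ and the $B_i$ depend only on the grades, because $\EE[f]$ is then a finite linear combination of products of those two sums.

\section{Which reward do the weights come from?}\label{sec:proof}

Give a group with $k$ correct answers the reward
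\begin{equation}\label{eq:reward}
F(k)=\frac1M\sum_{s<k}(b_s-a_s).
\end{equation}
We claim that~\eqref{eq:main} holds with
\begin{equation}\label{eq:mean}
h_M(t)=\EE_t[F(K)],
\end{equation}
where the subscript means that each answer is correct with probability $t$.

\begin{proof}
Changing $R_i$ from $0$ to $1$ adds the same amount, $(b_{S_i}-a_{S_i})/M$, to $F(K)$ and to $Z_i/M$. Hence $B_i=F(K)-Z_i/M$ does not depend on $y_i$. With this baseline and $f=F(K)$, identity~\eqref{eq:reinforce} is~\eqref{eq:main}.
\end{proof}

To write this objective in the notation of~\eqref{eq:beta}, observe that term $s$ of~\eqref{eq:reward} is collected exactly when $K>s$, and that $\PP_t(K>s)=I_t(s+1,M-s)$. The latter equality is the classical description of the beta law by order statistics. Indeed, take $R_i=1_{U_i\le t}$ with $U_i$ independent and uniform on $[0,1]$. Then $K>s$ says that the $(s+1)$st smallest $U_i$ is at most $t$. That variable has density proportional to $u^s(1-u)^{M-1-s}$, since $s$ of the others must fall below it and the rest above. This completes the proof of the theorem.

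Each $\PP_t(K>s)$ increases strictly with $t$. So $h_M$ is strictly increasing whenever $b_s\ge a_s$ for all $s$ and at least one inequality is strict. For example, the plain weights $Z_i=R_i$ give $F(k)=k/M$ and $h_M(t)=t$.

The running sum is borrowed from game theory. Regard the answers as players who choose between ``correct'' and ``incorrect'' and are paid $Z_i/M$. This is a congestion game, and $F$ is, up to a constant, the potential of \citet{rosenthal1973}. The first sentence of the proof checks that it is an exact potential in the sense of \citet{monderer1996}. To our knowledge, it has not previously been used to derive~\eqref{eq:main}.

\section{Rejection sampling}

Rejection sampling fine-tuning (see \citealp{xiong2025}) averages the gradients $g_i$ over the correct answers and makes no update when there are none. In~\eqref{eq:weights} this is $a_s=0$ and $b_s=M/(s+1)$, so the group reward is the harmonic number
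$$
F(k)=H_k=1+\frac12+\dots+\frac1k,\qquad H_0=0.
$$
This is where the logarithm comes from.

For the exact objective, reveal the answers one at a time and let $K_r=R_1+\dots+R_r$. Answer $r$ raises the reward by $R_r/K_r$, with the convention $0/0=0$. The $r$ ratios $R_1/K_r,\dots,R_r/K_r$ have equal means and sum to $1_{K_r>0}$, so each has mean $(1-(1-t)^r)/r$. Summing over $r$ and using the power series of the logarithm gives, for $0<t\le1$,
\begin{equation}\label{eq:log}
h_M(t)=\sum_{r=1}^M\frac{1-(1-t)^r}{r}=\log t+H_M+\sum_{r>M}\frac{(1-t)^r}{r}.
\end{equation}
In particular, $h_M(t)-H_M\to\log t$. Davis and Recht state the last expression in~\eqref{eq:log} without a derivation. The middle one is, up to a constant, the MaxRL objective, which \citet{tajwar2026} showed corresponds to this estimator.

\section{GRPO}

Write $\sigma(u)=\sqrt{u(1-u)}$ and $q_s=s/M$. With binary rewards, GRPO \citep{shao2024} uses the weights $Z_i=(R_i-q_K)/(\sigma(q_K)+\varepsilon)$. We allow any $\varepsilon\ge0$, again reading $0/0$ as $0$. Thus
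$$
b_s=\frac{1-q_{s+1}}{\sigma(q_{s+1})+\varepsilon},\qquad -a_s=\frac{q_s}{\sigma(q_s)+\varepsilon}.
$$
Both are nonnegative, and $b_0>0$ when $M\ge2$, so the induced transform $h_{M,\varepsilon}$ is then strictly increasing.

Davis and Recht arrive at $A(t)=2\arcsin\sqrt t$ by replacing sample statistics with population values, and they illustrate the convergence with plots; see also \citet{thrampoulidis2025} and \citet{bay2026} for this large-group limit. The group reward gives a short proof that
\begin{equation}\label{eq:arcsine}
h_{M,\varepsilon}\to A\quad\text{uniformly on $[0,1]$ as $M\to\infty$ and $\varepsilon\to0$,}
\end{equation}
at any relative rate.

Let $w$ be the step function equal to $b_s-a_s$ on $[q_s,q_{s+1})$, so that $F(k)=\int_0^{k/M}w(u)\,du$. For $0<u<1$, dropping $\varepsilon$ and using $q_s\le u<q_{s+1}$ gives
$$
0\le w(u)\le\sqrt{\frac{1-u}{u}}+\sqrt{\frac{u}{1-u}}=\frac1{\sigma(u)}=A'(u).
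$$
Also $w(u)\to A'(u)$, because $q_s$ and $q_{s+1}$ both tend to $u$. Since $A'$ is integrable, dominated convergence yields
$$
\max_{0\le k\le M}\big|F(k)-A(k/M)\big|\le\int_0^1\big(A'(u)-w(u)\big)\,du\to0.
$$
By~\eqref{eq:mean}, the difference $h_{M,\varepsilon}(t)-\EE_t[A(K/M)]$ therefore tends to zero uniformly in $t$. The theorem of \citet{bernstein1912} states that $\EE_t[h(K/M)]\to h(t)$ uniformly for every continuous $h$ on $[0,1]$, and taking $h=A$ proves~\eqref{eq:arcsine}. As $A(1)=\pi$, the normalized transform $h_{M,\varepsilon}(t)/h_{M,\varepsilon}(1)$ converges uniformly to $\frac2\pi\arcsin\sqrt t$.

\section{What does the group reward tell us?}

Suppose we want weights that target a continuous function $h$ on $[0,1]$. We can pay the group $h(K/M)$ and subtract a baseline:
$$
Z_i=M\big(h(K/M)-h(S_i/M)\big).
$$
These weights have the form~\eqref{eq:weights} with $F(k)=h(k/M)-h(0)$. Hence $h_M(t)+h(0)=\EE_t[h(K/M)]$, which converges uniformly to $h$. If $h$ is twice continuously differentiable, Taylor's theorem and $\mathrm{Var}(K/M)\le1/(4M)$ bound the error by $\|h''\|_\infty/(8M)$. This is a finite-difference version of the recipe of Davis and Recht, which samples $h'$ on a grid. It also covers targets such as $A$, whose derivative is unbounded.

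The proof in Section~\ref{sec:proof} also shows which assumptions matter. Identical distributions serve only to express $\EE[F(K)]$ through a single success probability. If the answers are drawn independently from different prompts or at different temperatures, and $g_i$ is computed from the distribution that produced $y_i$, the same three sentences show that the mean update is $\nabla_\theta\EE[F(K)]$.

Binary grades are what guarantee that $F$ exists. The possible counts $0,1,\dots,M$ lie on a path, so any prescribed increments can be summed. With three grades, the possible count vectors form a graph with cycles, and the increments need not sum to zero around them. In that setting \citet{hernandez2026} exhibit an update with $M=2$ that has no objective at all.

\end{document}
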